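# The precision lost by generalized p-boxes and clouds: worst-case bounds for 2-monotone lower probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized p-boxes and clouds describe a probability family on $n$ points with about $2n$ numbers, and are used to enclose other models. We determine how much precision this costs when the enclosed family is 2-monotone, as random sets and probability intervals are. Any ordering of the points that minimizes the total width of the p-box multiplies the length of every interval of expectations by at most $n-1$. No method producing a cloud can guarantee a smaller factor, even for probability intervals, for which a minimizing order is obtained by sorting. When $k\le n$ clouds are intersected, the best factor that can be guaranteed for all 2-monotone families is $n/\sqrt k$, up to a power of $\log n$.

**Keywords.** P-boxes, clouds, probability intervals, random sets, 2-monotonicity, outer approximation.

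## 1 Introduction

Incomplete probabilistic knowledge can be modeled by a family of probabilities [21]. Even on a finite space, such a family may be expensive to store and to process. It is therefore often replaced by a larger family with a simpler description. Conclusions drawn from the larger family remain valid, but they are less precise.

Random sets [18], probability intervals [4], p-boxes [10] and clouds [17] are among the usual descriptions. Destercke, Dubois and Chojnacki [6] extended p-boxes to arbitrary finite spaces and established which of these models are special cases of the others. Two questions remained. First, a generalized p-box depends on an ordering of the space. To enclose probability intervals, they suggested choosing the order that minimizes the sum of the gaps between the two cumulative distributions, but gave no guarantee for this choice. Second, they stated the search for the best transformation of probability intervals into a cloud as an open problem.

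We measure a transformation by its *loss*: the largest factor by which it lengthens the interval of expectations of any function. On a space of $n$ points, we prove the following.

- The order suggested in [6] has loss at most $n-1$. This holds for every 2-monotone family, and hence for every random set (theorem 1).
- The factor $n-1$ is optimal for every $n\ge2$. It cannot be lowered by allowing non-comonotonic clouds, nor by considering only probability intervals (theorem 2).
- For intersections of $k$ clouds, $1\le k\le n$, the optimal worst-case loss over 2-monotone families lies between $cn/\sqrt k$ and $Cn(\log n)^7/\sqrt k$, where $c,C>0$ are absolute constants (theorem 3).

The first two results settle the problem of [6] in the worst-case sense. For probability intervals the order is explicit. If the intervals are narrow enough, it also gives the best cloud for each individual instance, as measured by the mean imprecision of events.

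Several related results are known. The journal versions of [6] recover probability intervals exactly from several p-boxes [7] and give further transformations into clouds [8]. Troffaes and Destercke [20] describe the tightest p-box for a given preorder, and Montes, Miranda and Vicig [16] study undominated outer approximations by p-boxes. To our knowledge, no bound on the loss that holds for all 2-monotone families has been given.

The closest quantitative result is due to Devanur et al. [9]. They show that the cut function of a Gomory–Hu tree approximates a symmetric submodular function within a factor $n-1$. The events defined by a tree are generally not nested, so they do not form a p-box. Theorem 1 shows, by a different argument, that a path achieves the same factor. When constraints need not be nested, factors of order $\sqrt n$ are familiar from the approximation of symmetric convex bodies [3]. Theorem 3 describes the passage from $n$ to $\sqrt n$ as nested systems of constraints are added.

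Section 2 fixes the notation. Section 3 treats generalized p-boxes, and section 4 treats clouds and their intersections. The long proof of theorem 3 is given in the appendix.

## 2 Preliminaries

Let $X$ have $n\ge2$ elements. A *family* is a non-empty closed convex set $\mathcal P$ of probabilities on $X$, with lower and upper probabilities $\underline P$ and $\overline P$. An event is *proper* if it differs from $\emptyset$ and $X$. For $v\in\mathbb R^X$ we write $v(A)=\sum_{x\in A}v(x)$.

### 2.1 Imprecision and loss

The *imprecision* of $f:X\to\mathbb R$ is
$$\Delta_{\mathcal P}(f)=\max_{P\in\mathcal P}E_P f-\min_{P\in\mathcal P}E_P f .$$
It is a seminorm that vanishes on constants. We identify events with their indicators, so that $\Delta_{\mathcal P}(A)=\overline P(A)-\underline P(A)$.

**Definition 1.** *The loss of a family $\mathcal Q\supseteq\mathcal P$ is the least $\rho\ge1$ such that $\Delta_{\mathcal Q}(f)\le\rho\,\Delta_{\mathcal P}(f)$ for all $f$. It is infinite if there is no such $\rho$.*

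### 2.2 2-monotone families

A family is *2-monotone* if it consists of all probabilities dominating $\underline P$, and
$$\underline P(A\cup B)+\underline P(A\cap B)\ge\underline P(A)+\underline P(B)\qquad\text{for all }A,B.$$
Its imprecision on events is then a *connectivity function*, that is, a set function with
$$\Delta(\emptyset)=0,\qquad\Delta(A^c)=\Delta(A),\qquad\Delta(A\cup B)+\Delta(A\cap B)\le\Delta(A)+\Delta(B).$$
Every connectivity function is non-negative and satisfies
$$\Delta(A\cup B),\ \Delta(A\cap B),\ \Delta(A\setminus B)\ \le\ \Delta(A)+\Delta(B).\tag{1}$$
It extends to a seminorm vanishing on constants [14] by the formula
$$\Delta(f)=\int_{-\infty}^{\infty}\Delta(\{f>s\})\,ds.\tag{2}$$

The lower and upper expectations of a 2-monotone family are Choquet integrals [5], so (2) gives its imprecision on all functions. For an arbitrary family $\mathcal Q$, the triangle inequality gives (2) with $\le$ in place of equality. Hence, *when $\mathcal P$ is 2-monotone, it is enough to check definition 1 on events.*

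Families induced by random sets are 2-monotone. So are non-empty families defined by probability intervals $[l(x),u(x)]$, for which [4]
$$\underline P(A)=\max\{l(A),1-u(A^c)\},\qquad\overline P(A)=\min\{u(A),1-l(A^c)\}.$$
Putting $z=u-l$ and $s=\min\{1-l(X),u(X)-1\}$ and subtracting, we get
$$\Delta(A)=\min\{z(A),\,z(A^c),\,s\}.\tag{3}$$

### 2.3 Generalized p-boxes and clouds

An *order* $R$ is an enumeration $x_1,\dots,x_n$ of $X$. Its *prefixes* are the sets $S_i=\{x_1,\dots,x_i\}$, $0\le i\le n$. The tightest generalized p-box based on $R$ that contains $\mathcal P$ is
$$\mathcal P_R=\{P:\ \underline P(S_i)\le P(S_i)\le\overline P(S_i)\text{ for all }i\}.$$
Its cumulative bounds are $F_*(x_i)=\underline P(S_i)$ and $F^*(x_i)=\overline P(S_i)$.

**Definition 2.** *Let $\Delta$ be the imprecision of a family, or any connectivity function. Put $c_i=\Delta(S_i)$. The width of $R$ is $w(R)=\sum_i c_i$. An order is narrowest if it has the minimal width $w^*$.*

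For a family, $w(R)=\sum_i(F^*(x_i)-F_*(x_i))$ is the criterion of [6]. Its minimization is a minimum linear ordering problem in the sense of [12].

Let $\partial A$ be the set of $i\in\{1,\dots,n-1\}$ such that exactly one of $x_i,x_{i+1}$ belongs to $A$. The indicator of $A$ is a constant plus $\sum_{i\in\partial A}\pm\mathbf 1_{S_i}$. Therefore
$$\Delta(A)\le\sum_{i\in\partial A}c_i,\qquad\text{and for a family also}\qquad\Delta_{\mathcal P_R}(A)\le\sum_{i\in\partial A}c_i.\tag{4}$$

A possibility distribution $\pi$ defines the family
$$\mathcal P_\pi=\{P:\ P(\pi>\alpha)\ge1-\alpha\text{ for all }\alpha\in[0,1]\}.$$
A cloud $(\delta,\pi)$, with $\delta\le\pi$, defines $\mathcal P_\pi\cap\mathcal P_{1-\delta}$. Generalized p-boxes are the comonotonic clouds [6, 8]. In particular, $\mathcal P_R$ is the cloud given by $\pi(x_i)=\overline P(S_i)$ and $\delta(x_i)=\underline P(S_{i-1})$.

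## 3 Approximation by a generalized p-box

The width of an order involves only its $n-1$ proper prefixes, whereas the loss involves all events. To connect them, we compare an order with those obtained by moving a given event to the front.

### 3.1 Splitting an order along an event

Let $\Delta$ be a connectivity function. For $W,S\subseteq X$, put
$$\Delta_W(S)=\tfrac12\big[\Delta(W\cap S)+\Delta(W\setminus S)-\Delta(W)\big].$$
On the subsets of $W$, this is again a connectivity function. By (1),
$$0\le\Delta_W(S)\le\Delta(W\cap S)\le\Delta_W(S)+\Delta(W).\tag{5}$$

Fix an order $R$ and a proper event $A$, let $B=A^c$, and define
$$a_i=\Delta_A(S_i),\qquad b_i=\Delta_B(S_i),\qquad r_i=c_i-a_i-b_i.$$
One may read $a_i$ and $b_i$ as the parts of $c_i$ internal to $A$ and to $B$, and $r_i$ as the part due to exchanges between them.

**Proposition 1.** *For every order, $r_i\ge0$ for all $i$, and*
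$$\sum_{i\in\partial A}r_i\ge\Delta(A).\tag{6}$$
*If the order is narrowest, then also*
$$\sum_{i:\,x_i\in B}a_i+\sum_{i:\,x_i\in A}b_i+\sum_{i=1}^n r_i\ \le\ \frac n2\,\Delta(A).\tag{7}$$

**Proof of proposition 1.** Let
$$D(W,S)=\Delta(W)+\Delta(S)-\Delta(W\cap S)-\Delta(W\cup S)\ge0 .$$
The symmetry of $\Delta$ gives $2r_i=D(A,S_i)+D(B,S_i)$, so $r_i\ge0$.

Define $g(x_i)=c_i-c_{i-1}$, so that $g(X)=0$. Let $\{x_{p+1},\dots,x_q\}$ be a maximal block of consecutive elements of $A$. Since $A\cup S_p=A\cup S_q$,
$$\Delta(A\cap S_q)-\Delta(A\cap S_p)-(c_q-c_p)=D(A,S_p)-D(A,S_q)\le D(A,S_p).$$
Here either $p\in\partial A$, or $p=0$ and $D(A,S_p)=0$. When we sum over the blocks, the first two terms telescope, and
$$\Delta(A)-g(A)\le\sum_{i\in\partial A}D(A,S_i).$$
The same holds for $B$. Adding the two inequalities and using $g(A)+g(B)=0$ proves (6).

Now consider the four orders that list $A$ first and $B$ second, each of the two sets being listed either as in $R$ or in reverse. We compute their mean width.

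The prefix $A$ contributes $\Delta(A)$. There are $|A|-1$ non-empty prefixes strictly inside $A$. They are the sets $A\cap S_i$ in one direction and $A\setminus S_i$ in the other, where $x_i$ runs over $A$ without its last element. Each such $i$ contributes $a_i+\Delta(A)/2$ on average, and $a_i=0$ at the last element of $A$. Passing to complements gives the corresponding statement for $B$. The mean width is therefore
$$\sum_{i:\,x_i\in A}a_i+\sum_{i:\,x_i\in B}b_i+\frac n2\,\Delta(A).$$
If $R$ is narrowest, this is at least $w(R)=\sum_i(a_i+b_i+r_i)$, which gives (7). $\square$

### 3.2 The loss of a narrowest order

**Theorem 1.** *If $R$ is a narrowest order for a connectivity function $\Delta$, then*
$$\sum_{i\in\partial A}c_i\le(n-1)\,\Delta(A)\qquad\text{for all }A\subseteq X.\tag{8}$$
*Consequently, if $\mathcal P$ is 2-monotone and $R$ is narrowest for $\mathcal P$, then*
$$\Delta_{\mathcal P}(f)\le\Delta_{\mathcal P_R}(f)\le(n-1)\,\Delta_{\mathcal P}(f)\qquad\text{for all }f.$$

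**Proof of theorem 1.** We may assume that $A$ is proper. If $x_j\in B$, then $a_{j-1}=a_j$. For each $i\in\partial A$, exactly one $j\in\{i,i+1\}$ has $x_j\in B$, and then $a_i=a_j$. Each $j$ arises at most twice, so
$$\sum_{i\in\partial A}a_i\le2\sum_{j:\,x_j\in B}a_j,\qquad\text{and likewise}\qquad\sum_{i\in\partial A}b_i\le2\sum_{j:\,x_j\in A}b_j .$$
Using (7), then $r_i\ge0$, and then (6), we obtain
$$\sum_{i\in\partial A}c_i\ \le\ n\Delta(A)-2\sum_i r_i+\sum_{i\in\partial A}r_i\ \le\ n\Delta(A)-\sum_{i\in\partial A}r_i\ \le\ (n-1)\Delta(A).$$
The second statement follows from (4) and section 2.2. $\square$

A single p-box, chosen before any function of interest is known, thus serves for all functions at once. In particular, the guarantee survives propagation through any deterministic model, and every expectation that was known exactly remains known exactly.

### 3.3 Generalized p-boxes and probability intervals

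For probability intervals, a narrowest order can be written down. The rearrangement involved is a familiar one in scheduling [13].

**Proposition 2.** *Consider probability intervals defining a non-empty family. Label the elements $y_1,\dots,y_n$ by non-decreasing interval length $z$. Then the order*
$$y_1,\ y_3,\ y_5,\ \dots,\ y_6,\ y_4,\ y_2$$
*is narrowest. Its p-box therefore has loss at most $n-1$.*

**Proof of proposition 2.** Along any order, $z(S_i)$ is non-decreasing and $z(S_i^c)$ is non-increasing. The minimum in (3) is thus attained by $z(S_i)$ on an initial range of indices, by $z(S_i^c)$ on a final range, and by $s$ in between. Hence
$$w(R)=\min_{\substack{p,q\ge0\\p+q\le n-1}}\Big[\sum_{i=1}^p z(S_i)+\sum_{j=1}^q z(S_{n-j}^c)+(n-1-p-q)s\Big].$$

Fix $t=p+q$. Let $\sigma_j$ be the sum of the $j$ smallest lengths, with $\sigma_j=0$ for $j\le0$. The number of elements counted at least $m$ times in the first two sums is
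$$(p-m+1)_++(q-m+1)_+\ \ge\ t-2m+2.$$
These two sums therefore total at least $\sum_{m\ge1}\sigma_{t-2m+2}$. The stated order attains this bound for every $t$, with $p=\lceil t/2\rceil$ and $q=\lfloor t/2\rfloor$. $\square$

**Example 1.** Take five intervals centered at $0.2$, with lengths $1,2,4,8,8$ in units of $0.002$. The order $y_1,y_3,y_5,y_4,y_2$ has gaps $c_i$ equal to $1,5,10,2$ units. Its loss is $15/8$, attained on $\{y_5\}$. The order $y_5,y_3,y_1,y_2,y_4$ has gaps $8,11,10,8$, and multiplies the imprecision of $\{y_1\}$ by $21$. Shrinking the first interval makes this factor arbitrarily large, so the choice of order is essential in theorem 1.

## 4 Approximation by clouds

A cloud may rank the elements in two different ways, one for $\pi$ and one for $\delta$. We first show that this freedom does not improve the worst case, and then determine what is gained by using several clouds.

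### 4.1 The optimal loss of one cloud

**Proposition 3.** *Let $\mathcal Q=\mathcal P_\pi\cap\mathcal P_{\pi'}$ contain a family $\mathcal P$. Then at least one of the following holds:*

*(a) $\mathcal Q\supseteq\mathcal P_R$ for some order $R$;*

*(b) there are $x\ne y$ such that moving mass from $y$ to $x$ preserves membership in $\mathcal Q$.*

**Proof of proposition 3.** If $\pi(x)\ge\pi(y)$ and $\pi'(x)\ge\pi'(y)$ for some $x\ne y$, then (b) holds. Otherwise there is an order $R$ along which $\pi$ increases and $\pi'$ decreases. Every constraint defining $\mathcal Q$ is then a bound on the probability of a prefix of $R$. These bounds hold on $\mathcal P$, hence on $\mathcal P_R$. $\square$

Call a family *narrow* if $w^*\le\min_x\underline P(\{x\})$. For probability intervals, it suffices that $w^*\le\min_x l(x)$, as in example 1. The *mean imprecision* of $\mathcal Q$ is $2^{-n}\sum_A\Delta_{\mathcal Q}(A)$. Minimizing it among outer approximations amounts to minimizing the distance of Baroni and Vicig [2].

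**Proposition 4.** *Let $\mathcal P$ be narrow. Then $\Delta_{\mathcal P_R}(A)=\sum_{i\in\partial A}c_i$ for every order $R$ and event $A$. Moreover, the p-box of a narrowest order has the least mean imprecision among all clouds containing $\mathcal P$.*

**Proof of proposition 4.** Applying (4) to a narrowest order shows that every event has imprecision at most $w^*$. For any order we therefore have
$$\underline P(S_i)\ge\underline P(S_{i-1})+\underline P(\{x_i\})\ge\overline P(S_{i-1}).$$
The values $P(S_i)$ can thus be chosen independently within their bounds, which proves the first statement. Each $i$ belongs to $\partial A$ for half of the events $A$, so $\mathcal P_R$ has mean imprecision $w(R)/2$.

In case (a) of proposition 3, a cloud has mean imprecision at least $w^*/2$. In case (b), half of the events separate $x$ from $y$, and each of them has imprecision at least $\underline P(\{y\})\ge w^*$. The mean is again at least $w^*/2$. $\square$

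For narrow probability intervals, propositions 2 and 4 identify the best cloud for this measure. We now return to the loss.

**Theorem 2.** *For every $n\ge2$, there is a family, defined both by a random set and by probability intervals, such that every cloud containing it has loss at least $n-1$. The optimal worst-case loss of a cloud, and of a generalized p-box, is therefore exactly $n-1$ for each of three classes: probability intervals, random sets and 2-monotone families.*

**Proof of theorem 2.** Let $\varepsilon=1/n^2$. Give mass $\varepsilon$ to $X$ and mass $(1-\varepsilon)/n$ to each singleton. The same family is defined by the intervals $[(1-\varepsilon)/n,\ (1-\varepsilon)/n+\varepsilon]$. Every proper event has imprecision $\varepsilon$. Thus $w^*=(n-1)\varepsilon\le(1-\varepsilon)/n$, and the family is narrow.

Let $\mathcal Q$ be a cloud containing it. In case (a) of proposition 3, proposition 4 gives $\Delta_{\mathcal Q}(\{x_1,x_3,x_5,\dots\})\ge(n-1)\varepsilon$. In case (b), $\Delta_{\mathcal Q}(\{y\})\ge(1-\varepsilon)/n\ge(n-1)\varepsilon$. The matching upper bound is theorem 1. $\square$

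**Remark 1.** Without 2-monotonicity, no finite bound holds. On $X=\{1,2,3,4\}$, consider the family defined by $P(\{1,2\})=P(\{1,3\})=1/2$. Any cloud containing it allows a small transfer of mass between two points, starting from the uniform probability. This is immediate in case (b), and in case (a) the transfer can be made between $x_1$ and $x_2$. Every pair of points is separated by $\{1,2\}$ or by $\{1,3\}$, so one of these precisely known events becomes imprecise.

### 4.2 Intersections of several clouds

Let $\rho_k(n)$ be the least number such that every 2-monotone family on $n$ points is contained in an intersection of $k$ clouds with loss at most $\rho_k(n)$. We have shown that $\rho_1(n)=n-1$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $1\le k\le n$,*
$$c\,\frac n{\sqrt k}\ \le\ \rho_k(n)\ \le\ C\,\frac{n(\log n)^7}{\sqrt k}.$$
*The upper bound is achieved by generalized p-boxes. The lower bound holds for intersections of any $2k$ families defined by possibility distributions.*

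The proof is in the appendix. The upper bound rests on a second consequence of (7). For any event $A$, one additional order controls, on average, all the partial sums in the expansion of $A$ along a narrowest order. This lets us divide the narrowest order into short windows and improve many of them with each new p-box. The lower bound comes from the discrepancy of permutations.

## 5 Conclusions

For 2-monotone families, the cost of using nested confidence sets can now be quantified. One generalized p-box loses a factor of exactly $n-1$ in the worst case, and a general cloud has the same worst case. The criterion proposed in [6] attains this optimum well beyond the probability intervals for which it was intended. With $k\le n$ clouds, the worst-case loss decreases as $1/\sqrt k$, up to logarithmic factors.

Several questions remain. The logarithmic factor in theorem 3 has not been optimized, and we do not know whether it is needed. For probability intervals that are not narrow, our transformation has the optimal worst-case guarantee, but we do not claim that it is best for each instance. Finally, outside probability intervals our results establish existence rather than efficient constructions. For random sets whose focal sets are pairs, finding a narrowest order is the NP-hard minimum linear arrangement problem [11]. The proof of theorem 1 only needs an order that the rearrangements of section 3.1 cannot improve, which may offer a way around exact minimization.

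## Appendix

We prove theorem 3. Sections A.1 to A.3 give the upper bound, and section A.4 the lower bound. All implied constants are absolute.

Let $\Delta$ be a connectivity function. A vector $v$ is *admissible* for a collection of orders if $v(X)=0$ and $|v(S)|\le\Delta(S)$ for every prefix $S$ of each order. The collection has *factor* $\alpha$ if $|v(A)|\le\alpha\Delta(A)$ for all admissible $v$ and all $A$.

When $\Delta$ comes from a 2-monotone family, the difference of two probabilities lying in all the corresponding p-boxes is admissible. The intersection of these p-boxes then has loss at most $\max\{1,\alpha\}$.

### A.1 What one additional order controls

In A.1 and A.2, we allow $X$ to have any size $n'$ with $2\le n'\le n$. Fix a narrowest order $R$ and an integer $d$ with $1\le d\le n$. For $v$ with $v(X)=0$, let $V(i)=v(S_i)$, $1\le i<n'$.

For $b=0,\dots,\lceil n'/d\rceil$, define
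$$\psi_b(i)=\max\{0,\,1-|i-bd|/d\},\qquad (T_bf)(i)=\psi_b(i)\big(f(x_i)-f(x_{i+1})\big).$$
*Window* $b$ is the set of $i\in\{1,\dots,n'-1\}$ with $\psi_b(i)>0$. There are at most $3n/d$ windows, each of size at most $2d$. Since $\sum_b\psi_b(i)=1$, summation by parts gives
$$v(A)=\sum_b\langle T_b\mathbf 1_A,V\rangle.\tag{9}$$

**Lemma 1.** *Let $L_1\subseteq\dots\subseteq L_m$ be events, and let $\Gamma=\sum_r\Delta(L_r)$. There are an order $R'$ and numbers $\eta_b\ge0$ with $\sum_b\eta_b\le13n\Gamma/d$ such that*
$$|\langle T_b\mathbf 1_{L_r},V\rangle|\le\eta_b$$
*for all $b$, all $r$, and all $v$ admissible for $R'$.*

**Proof of lemma 1.** By (5) and (7), every event $W$ satisfies
$$\sum_{j:\,x_j\notin W}\Delta(W\cap S_j)\le2n\,\Delta(W).\tag{10}$$

Put $L_0=\emptyset$, $L_{m+1}=X$ and $W_r=L_r\setminus L_{r-1}$. By (1), $\sum_r\Delta(W_r)\le2\Gamma$. Let $R'$ list $W_1,\dots,W_{m+1}$ in turn, each as in $R$. Both $L_{r-1}$ and $L_{r-1}\cup(W_r\cap S_j)$ are prefixes of $R'$. An admissible $v$ thus satisfies
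$$|v(W_r\cap S_j)|\le2\Delta(L_{r-1})+\Delta(W_r\cap S_j).$$

Let $A$ be one of $L_1,\dots,L_m$, and put
$$G_j=\sum_{i<j}\big(\mathbf 1_A(x_i)-\mathbf 1_A(x_{i+1})\big)V(i),\qquad1\le j\le n'.$$
Summation by parts shows that $G_j=v(A\cap S_j)$ if $x_j\notin A$, and $G_j=-v(S_j\setminus A)$ if $x_j\in A$. In both cases, $\pm G_j$ is a sum of terms $v(W_r\cap S_j)$ with $x_j\notin W_r$. Hence
$$|G_j|\le e_j:=2\Gamma+\sum_{r:\,x_j\notin W_r}\Delta(W_r\cap S_j).$$
By (10), $\sum_je_j\le6n\Gamma$.

We also have $G_1=0$ and $|G_{n'}|=|v(A)|\le\Gamma$. A second summation by parts gives
$$|\langle T_b\mathbf 1_A,V\rangle|\le\eta_b:=\sum_{j=2}^{n'-1}|\psi_b(j-1)-\psi_b(j)|\,e_j+\psi_b(n'-1)\,\Gamma .$$
Since $\sum_b|\psi_b(j-1)-\psi_b(j)|=2/d$, we get $\sum_b\eta_b\le12n\Gamma/d+\Gamma\le13n\Gamma/d$. $\square$

### A.2 Connectivity functions of bounded range

**Lemma 2.** *Suppose that $1\le\Delta(A)\le n^5$ for every proper $A$. Then some collection of $O(d\log^4n)$ orders has factor $O(n\log^{9/2}n/\sqrt d)$.*

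**Proof of lemma 2.** We start with $R$ and add orders one at a time. Progress is measured by doubling determinants, as in the construction of barycentric spanners [1].

*Updates.* To window $b$ we attach a positive definite matrix $M_b$ indexed by its positions, initially $n^{-11}I$. Let $V_b$ be the restriction of $V$ to the window. For admissible $v$ we have $|V(i)|\le n^5$, so initially $V_b^{\top}M_bV_b\le1$. Define the seminorm
$$\ell_b(f)=\big((T_bf)^{\top}M_b^{-1}\,T_bf\big)^{1/2}.$$
Initially $\ell_b(A)\le n^6$ for all events $A$. The matrices will only increase, so this bound persists.

Suppose that an event $A$ has $\ell_b(A)>0$, and that the orders chosen so far force $|\langle T_b\mathbf 1_A,V\rangle|\le\ell_b(A)$. We may then *update* window $b$, replacing $M_b$ by $M_b+uu^{\top}$, where $u=T_b\mathbf 1_A/\ell_b(A)$. This doubles $\det M_b$, and increases $V_b^{\top}M_bV_b$ by at most $1$ for every admissible $v$.

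Since $\Delta\ge1$ on proper events, each vector $\mathbf 1_{\{x_i\}}-\mathbf 1_{\{x_{i+1}\}}$ is admissible for all orders. It follows that $\|u\|_\infty\le1$. After $t$ updates of one window, Hadamard's inequality therefore gives $2^t\le((1+t)n^{11})^{2d}$. Each window can thus be updated at most $\tau=O(d\log n)$ times, and at all times
$$V_b^{\top}M_bV_b\le1+\tau\qquad\text{for admissible }v.\tag{11}$$

*Packings.* Let $\Lambda$ be the set of powers of two in $[1,n^6]$. Put $J=|\Lambda|=O(\log n)$ and $\beta=104J^2n/d$. Let $U$ be a set of windows and $\lambda\in\Lambda$. A *$\lambda$-packing in $U$* is a list of pairs $(A_j,I_j)$, $j=1,\dots,m$, where the $A_j$ are events, the $I_j$ are disjoint non-empty subsets of $U$, and
$$\ell_b(A_j)\ge\lambda\quad(b\in I_j),\qquad\lambda|I_j|\ge\beta\,\Delta(A_j).$$
The packing *covers* $I=\bigcup_jI_j$.

We claim that, given such a packing, one new order allows at least $|I|/(8J)$ windows of $I$ to be updated.

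Let $h=\sum_j\xi_j\mathbf 1_{A_j}$, with independent uniform signs $\xi_j$. Fix $b\in I_j$ and all signs except $\xi_j$. By the triangle inequality, one of the two values of $\xi_j$ gives $\ell_b(h)\ge\lambda$. We can therefore fix the signs so that $\ell_b(h)\ge\lambda$ for at least half of the windows of $I$.

Consider the $2m\le6n\le n^6$ level sets $H_s=\{h\ge s\}$, for integers $-m<s\le m$. By (2),
$$\sum_s\Delta(H_s)=\Delta(h)\le\sum_j\Delta(A_j)\le\lambda|I|/\beta .$$
If $\ell_b(h)\ge\lambda$, then $\sum_s\ell_b(H_s)\ge\lambda$. Sort these terms in decreasing order and group the ranks $t,\dots,2t-1$, for $t\in\Lambda$. One group has sum at least $\lambda/J$. For that $t$, at least $t$ levels satisfy
$$\ell_b(H_s)\ge\frac{\lambda}{tJ}.\tag{12}$$
One value of $t$ works for at least $|I|/(2J)$ windows. Fix this value.

Retain each level independently with probability $1/t$, and apply lemma 1 to the retained sets, which are nested. Each of the windows just selected retains a level satisfying (12) with probability at least $1-(1-1/t)^t\ge1/2$. The expected number of windows with $\eta_b>\lambda/(tJ)$ is at most
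$$\frac{tJ}{\lambda}\cdot\frac{13n}{d}\cdot\frac{\lambda|I|}{t\beta}=\frac{|I|}{8J}.$$
For some outcome, therefore, at least $|I|/(4J)-|I|/(8J)$ windows of $I$ have a retained level with $\ell_b(H_s)\ge\lambda/(tJ)\ge\eta_b$. They can all be updated once $R'$ is added. This proves the claim.

*The construction.* Let $U$ initially contain all windows. While $U$ is non-empty, choose for each $\lambda\in\Lambda$ a $\lambda$-packing in $U$ to which no pair can be added. Then proceed as follows.

1. If one of these packings covers at least $|U|/(2J)$ windows, add the order given by the claim and update at least $|U|/(16J^2)$ windows of $U$.
2. Otherwise, remove from $U$ the set $F$ of windows covered by none of the packings. This removes more than half of $U$.

While $U$ is unchanged, step 1 occurs at most $16J^2\tau$ times. Step 2 occurs at most $J$ times. The construction thus ends with at most $1+16J^3\tau=O(d\log^4n)$ orders.

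Let $F$ be a removed set and $A$ a proper event. Since no pair could be added to the packings,
$$\lambda\,\big|\{b\in F:\ell_b(A)\ge\lambda\}\big|<\beta\,\Delta(A)\qquad\text{for all }\lambda\in\Lambda .$$
It follows that $\sum_{b\in F}\ell_b(A)\le|F|+2J\beta\Delta(A)$. Removed windows are never modified again. Summing over the removed sets and using $\Delta(A)\ge1$, we get
$$\sum_b\ell_b(A)\le3n/d+2J^2\beta\,\Delta(A)=O(nJ^4/d)\,\Delta(A).$$
Finally, (9), (11) and the Cauchy–Schwarz inequality give $|v(A)|\le\sqrt{1+\tau}\,\sum_b\ell_b(A)$, which is the announced factor. $\square$

### A.3 Proof of the upper bound

Now let $\Delta$ be any connectivity function on $n$ points, and let $R$ be a narrowest order. Let $k'$ and $\alpha$ denote the bounds of lemma 2 on the number of orders and on the factor. We construct $4k'+1$ orders, including $R$, with factor $12\alpha+1$.

For $q\in\mathbb Z$, cut $R$ at every position $i$ with $c_i\le n^q$, and call the pieces *$q$-runs*. Each $q$-run is a union of $(q+4)$-runs. If $Y$ is a union of $q$-runs and $v$ is admissible for $R$, expanding $Y$ along $R$ gives
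$$\Delta(Y)\le n^{q+1},\qquad|v(Y)|\le n^{q+1}.\tag{13}$$

Let $Z$ be a $q$-run containing at least two $(q+4)$-runs, and regard these smaller runs as points. On this new space, define $\Delta'(S)=\Delta_Z(S)+n^{q+1}$ for proper $S$, and $\Delta'(S)=0$ otherwise. This is a connectivity function. By (5) and (13), its values on proper events lie between $n^{q+1}$ and $(n^4+1)n^{q+1}$. After rescaling, lemma 2 provides $k'$ *local* orders with factor $\alpha$ for $\Delta'$, repetitions being allowed.

Fix a residue class of $q$ modulo $4$ and an index $j\le k'$. The runs at these levels form a finite hierarchy of partitions ending in singletons. Order the coarsest runs arbitrarily. Inside each $q$-run, arrange its $(q+4)$-runs according to its $j$-th local order. This defines an order on $X$, and we obtain $4k'$ orders in this way.

Let $v$ be admissible for these orders and for $R$. If $S$ is a prefix of a local order of the $q$-run $Z$, then one of our orders has prefixes $Y$ and $Y\cup S$, where $Y$ is a union of $q$-runs disjoint from $Z$. By (1), (5) and (13),
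$$|v(S)|\le2\Delta(Y)+\Delta(S)\le\Delta_Z(S)+3n^{q+1}.$$
Sum $v$ over each $(q+4)$-run in $Z$, and subtract $v(Z)$ from one of the resulting coordinates. Since $|v(Z)|\le n^{q+1}$, this vector divided by $4$ is admissible for $\Delta'$ and the local orders. Hence, for every union $A$ of $(q+4)$-runs,
$$|v(A\cap Z)|\le4\alpha\big(\Delta(A\cap Z)+n^{q+1}\big)+n^{q+1}.\tag{14}$$
If $Z$ consists of a single $(q+4)$-run, (14) follows directly from (13).

Let $A$ be any event. If $\Delta(A)=0$, then (8) gives $v(A)=0$. Otherwise choose $q$ with $n^{q+2}\le\Delta(A)<n^{q+3}$. By (8), $c_i<n^{q+4}$ for $i\in\partial A$, so $A$ is a union of $(q+4)$-runs.

Submodularity and (1) give, for all $W$ and $S$,
$$\Delta(W\cap S)+\Delta(W\setminus S)\le\Delta(W\cap S)+\Delta(W\cup S)+\Delta(S)\le\Delta(W)+2\Delta(S).$$
Cutting $A$ successively at the boundaries between $q$-runs therefore yields
$$\sum_Z\Delta(A\cap Z)\le\Delta(A)+2n^{q+1}\le2\Delta(A).$$
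Summing (14) over the at most $n$ runs gives $|v(A)|\le(12\alpha+1)\Delta(A)$.

For every integer $1\le d\le n$, we thus have at most $C_0d\log^4n$ orders with factor $O(n\log^{9/2}n/\sqrt d)$, where $C_0$ is a sufficiently large constant. If $k\ge C_0\log^4n$, take $d=\lfloor k/(C_0\log^4n)\rfloor$, which gives loss $O(n\log^{13/2}n/\sqrt k)$. For smaller $k$, theorem 1 already gives the required bound. $\square$

### A.4 Proof of the lower bound

We use the dyadic decomposition applied to permutations in [19], together with the following form of the partial coloring theorem of Lovett and Meka [15].

*Let $a_1,\dots,a_m\in\mathbb R^n$ and $\gamma_1,\dots,\gamma_m\ge0$ satisfy $\sum_je^{-\gamma_j^2/16}\le n/16$. Then there is $v\in[-1,1]^n$ with $|\langle v,a_j\rangle|\le\gamma_j\|a_j\|_2$ for all $j$, and with at least $n/2$ coordinates of absolute value at least $1/2$.*

Since a loss is at least $1$, we may assume $n\ge22$. Let $P_0$ be uniform, let $\varepsilon=1/(2n)$, and put
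$$\mathcal P=\{P:\ |P(A)-P_0(A)|\le\varepsilon\text{ for all }A\}.$$
On proper events, $\underline P=P_0-\varepsilon$ and $\Delta=2\varepsilon$. The set function equal to $1$ on proper events and $0$ otherwise is submodular, so $\mathcal P$ is 2-monotone.

Let $\mathcal Q\supseteq\mathcal P$ be an intersection of $2k$ families $\mathcal P_\pi$. Its constraints are lower bounds on prefixes of $2k$ orders. Let $q$ be a power of two with $256k\le q<512k$. For each order and each $j=0,\dots,\log_2q$, cut the order, from its beginning, into consecutive blocks of length $q/2^j$, discarding an incomplete last block. In total there are at most $n2^j/128$ blocks of this length.

Apply the partial coloring theorem to the indicators of these blocks, with threshold $4\sqrt{j\ln4}$ for length $q/2^j$, and to the indicator of $X$, with threshold $0$. Its hypothesis holds because
$$1+\sum_{j\ge0}\frac{n2^j}{128}\,4^{-j}=1+\frac n{64}\le\frac n{16}.$$
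The resulting vector has $v(X)=0$ and $\|v\|_1\ge n/4$. The event $A=\{v>0\}$ thus has $v(A)\ge n/8$.

Every prefix $S$ of one of the orders is a disjoint union of blocks of length $q$ and at most one block of each smaller length. Hence
$$|v(S)|\le\sum_{j\ge1}4\sqrt{j\ln4}\,\sqrt{q/2^j}\le C_1\sqrt k$$
for an absolute constant $C_1\ge1$. The two vectors $P_0\pm\varepsilon v/(C_1\sqrt k)$ are therefore probabilities that dominate $\underline P$ on all these prefixes, so they belong to $\mathcal Q$. It follows that
$$\frac{\Delta_{\mathcal Q}(A)}{\Delta_{\mathcal P}(A)}\ge\frac{v(A)}{C_1\sqrt k}\ge\frac{n}{8C_1\sqrt k},$$
which completes the proof of theorem 3. $\square$
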